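# Eigenvalue Thresholds for Deep Learning of the Whittle Index

Claude

*Autonomous unpublished manuscript*

## Abstract

The QWINN algorithm of Robledo, Borkar, Ayesta and Avrachenkov learns Whittle indices with a deep Q-network. Its local convergence theorem assumes that, with the index estimates frozen, the map from one target network to the next is a contraction. The assumption is checked by verifying that a Jacobian has its eigenvalues in the unit disc. However, every equilibrium of the algorithm has ties between actions, and each way of breaking them gives a Jacobian.

We determine how small the eigenvalues of all these Jacobians must be, including those from randomized tie-breaking, for smooth models whose Bellman error has a positive definite Hessian. If the reference states have separate parameters and one tie each, a spectral radius below $\sqrt2-1$ guarantees contraction in a suitable norm, and no larger constant does. If they share $m$ parameters and there are at most $m$ ties, the threshold is of order $(\log m)/m$. For the lower bound, suppose that the squared discount factor exceeds the fraction of active arms. We construct indexable arms and affine models containing the true Q-values, for which all the eigenvalues are $O((\log m)/m)$ and the true solution is unstable under this map. The instability survives small perturbations of the arm and the model.

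## 1 Introduction

In a Restless Multi-Armed Bandit Problem, a controller activates $M$ out of $N$ Markov chains, called arms, at each step. Active and passive arms both keep moving. Whittle [17] proposed to pay each arm a subsidy for being passive, and to rank its states by the subsidy at which the two actions are equally good. This number is the Whittle index.

When the transition probabilities are unknown, the index has to be learned. Avrachenkov and Borkar [1] keep one Q-table for each reference state and slowly adjust its subsidy until the two Q-values at that state agree. Xiong and Li [18] analyse a neural version of this scheme. For discounted rewards, Robledo, Borkar, Ayesta and Avrachenkov [11] introduce QWINN, in which one deep Q-network [9] represents all the tables. They prove local convergence under the assumption that the target update is a contraction, and support this assumption by computing the eigenvalues of its Jacobian. They note that this presupposes differentiability in the target, suggest that directional derivatives could be used otherwise, and leave general sufficient conditions open.

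Least-squares value iteration can diverge even with linear features, as Tsitsiklis and Van Roy [15] showed. Their example has an eigenvalue larger than one, so the test of [11] detects it. Fellows et al. [3] study target networks through Jacobian conditions. More recently, Lee and Lim [7] certify linear Q-learning, and Lee [6] its target-network variants, through a joint spectral radius, which involves products of arbitrary length. For piecewise smooth maps it is known that a fixed point can be unstable although every piece has spectral radius below one; see Hassouneh et al. [4] and Simpson [13]. To our knowledge, it has not been determined what smaller radius restores the test.

This question cannot be avoided for the Whittle index. In ordinary Q-learning a tie at the solution is a coincidence, whereas the index update is designed to produce one. Let $\eta^*$ be the largest spectral radius over all randomized tie-breaking rules. The table gives the threshold on $\eta^*$ that guarantees a local contraction, for a smooth model with $m$ parameters and a positive definite Hessian. Its first row is classical, and the other two are the results of this paper.

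| Situation | Threshold |
|---|---|
| No ties | $1$ |
| Separate parameters and one tie per reference state | $\sqrt2-1$ |
| Shared parameters and at most $m$ ties | $\Theta((\log m)/m)$ |

The example for the last row is unstable, so the order $(\log m)/m$ is optimal for local convergence itself. Only two of its ties interact. All the results concern the iteration analysed in [11, Section 3.2], in which the index estimates are frozen and the expected loss is minimized between target updates.

The proofs draw on robust control, in particular the diagonal scalings of the structured singular value [10]. The qualitative distinction between constant and time-varying uncertainty is well known there [12].

## 2 Restless Markovian Bandits

### 2.1 Problem formulation and Whittle index

Consider one arm with a finite state space $\mathcal S$, actions $a=1$ (active) and $a=0$ (passive), transition probabilities $p(s'|s,a)$, rewards $r(s,a)$ and discount factor $\gamma\in(0,1)$. For a subsidy $\lambda$, the optimal Q-values solve
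$$
Q(s,a)=r(s,a)+(1-a)\lambda+\gamma\sum_{s'}p(s'|s,a)\max_{a'}Q(s',a'). \tag{1}
$$
The arm is *indexable* if the set of states where the passive action is optimal grows with $\lambda$. The Whittle index of $x$ is the subsidy at which $x$ enters this set. We write $Q_*^x$ for the solution of (1) at that subsidy, and $Q_*$ for the collection of these tables.

### 2.2 QWINN algorithm

We use pure exploration, as in the experiments of [11]. The arm is then active with probability $\rho=M/N\in(0,1)$, whatever its state. Let $\pi$ be the resulting stationary law of the state, and put $\mu(s,1)=\rho\pi(s)$ and $\mu(s,0)=(1-\rho)\pi(s)$.

A *model* assigns to each $\theta\in\mathbb R^m$ a table $Q_\theta^x$ for every reference state $x\in\mathcal S$. Put $V^x_\tau(s)=\max_a Q^x_\tau(s,a)$. For index estimates $\lambda(x)$ and a target parameter $\tau$, the Bellman error is
$$
\mathcal E(\theta,\tau)=\sum_{x}\mathbb E\Big[\big(Q^x_\theta(s,a)-r(s,a)-(1-a)\lambda(x)-\gamma V_\tau^x(s')\big)^2\Big],
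$$
where $(s,a)\sim\mu$ and $s'\sim p(\cdot|s,a)$. QWINN decreases $\mathcal E$ in $\theta$, periodically copies $\theta$ into $\tau$, and slowly moves $\lambda(x)$ in the direction $Q^x_\theta(x,1)-Q^x_\theta(x,0)$. An *equilibrium* is therefore a pair $(\theta^*,\lambda)$ with
$$
\nabla_1\mathcal E(\theta^*,\theta^*)=0,\qquad Q^x_{\theta^*}(x,1)=Q^x_{\theta^*}(x,0)\quad\text{for all }x. \tag{2}
$$
We call it *regular* if $Q_\theta$ is $C^2$ near $\theta^*$ and $\nabla_1^2\mathcal E(\theta^*,\theta^*)$ is positive definite. We call it *exact* if $\lambda$ is the vector of Whittle indices and $Q_{\theta^*}=Q_*$.

## 3 Testing the local convergence of QWINN

### 3.1 Preliminary considerations

Fix a regular equilibrium and freeze $\lambda$. The gradient $\nabla_1\mathcal E$ is a $C^1$ function of $(\theta,V_\tau)$. By the implicit function theorem, the minimizer of $\mathcal E(\cdot,\tau)$ near $\theta^*$ is $F(\tau)=\Psi(V_\tau)$ for a $C^1$ map $\Psi$. We study the iteration $\theta_{t+1}=F(\theta_t)$.

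We say that $F$ is a *local contraction* if, in some norm, it has Lipschitz constant $\alpha<1$ near $\theta^*$. This is the assumption of [11]. It implies that nearby iterates, computed with a small error $\varepsilon$ per step, approach the ball of radius $\varepsilon/(1-\alpha)$ around $\theta^*$.

A *tie* is a pair $(x,s)$ with $Q^x_{\theta^*}(s,1)=Q^x_{\theta^*}(s,0)$. Let $k$ be the number of ties. By (2), every pair $(x,x)$ is a tie.

Given $\sigma\in[0,1]^k$, replace the maximum at the $i$th tie by $\sigma_iQ^x_\tau(s,1)+(1-\sigma_i)Q^x_\tau(s,0)$. The resulting version of $F$ is differentiable at $\theta^*$. Its derivative $J(\sigma)$ is the matrix $-(\nabla_1^2\mathcal E)^{-1}\nabla_2\nabla_1\mathcal E$ of [11] under this tie-breaking rule. With $\operatorname{spr}$ denoting spectral radius, define
$$
\eta^*=\max_{\sigma\in[0,1]^k}\operatorname{spr}J(\sigma).
$$
Each $\sigma_i$ acts affinely on one coordinate of $V_\tau$. Hence there are real matrices $A$, $B$, $C$, of sizes $m\times m$, $m\times k$ and $k\times m$, such that
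$$
J(\sigma)=A+B\Delta C,\qquad \Delta=\operatorname{diag}(2\sigma_i-1). \tag{3}
$$
Put $G(z)=zC(I-zA)^{-1}B$. Wherever $I-zA$ is invertible, we have for every complex $\Delta$
$$
\det\big(I-z(A+B\Delta C)\big)=\det(I-zA)\det\big(I-\Delta G(z)\big). \tag{4}
$$
Matrix norms are spectral norms unless stated otherwise, and logarithms are natural.

**Lemma 3.1.** *(a) If all the $J(\sigma)$ have operator norm below one for a common vector norm, then $F$ is a local contraction. (b) Such a norm exists if $\operatorname{spr}A<1$ and $\|G(z)\|<1$ for all $|z|=1$.*

*Proof.* (a) A difference of two maxima lies between the smallest and largest differences of their arguments. Away from the ties, the maximizing action is locally constant. Thus, as $\tau,\tau'\to\theta^*$,
$$
F(\tau)-F(\tau')=\big(J(\sigma)+o(1)\big)(\tau-\tau')
$$
for some $\sigma\in[0,1]^k$ depending on $\tau,\tau'$. Compactness of the cube gives the claim.

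(b) Under these hypotheses, the discrete-time bounded real lemma [19] gives a positive definite $X$ such that, with $\|\theta\|_X^2=\theta^\top X\theta$,
$$
\|A\theta+Bu\|_X^2+\|C\theta\|_2^2<\|\theta\|_X^2+\|u\|_2^2\qquad\text{for all }(\theta,u)\ne0 .
$$
Take $u=\Delta C\theta$, for which $\|u\|_2\le\|C\theta\|_2$. ∎

The next lemma passes from real to complex tie-breaking weights. Its constant is familiar from the comparison of polynomials on the cube and the polydisc [5], and its proof uses the maximum principle for the spectral radius [16].

**Lemma 3.2.** *If $\Delta$ is a complex diagonal matrix with $\|\Delta\|\le1$, then $\operatorname{spr}(A+B\Delta C)\le(1+\sqrt2)\eta^*$.*

*Proof.* Put $\Gamma=\operatorname{Re}\Delta/\sqrt2+i\operatorname{Im}\Delta$, so that $\|\Gamma\|\le1$, and let
$$
W(\zeta)=\zeta A+\tfrac12B(\Gamma+\zeta^2\bar\Gamma)C .
$$
For $|\zeta|=1$ we have $W(\zeta)=\zeta\big(A+B\operatorname{Re}(\bar\zeta\Gamma)C\big)$. Hence $|\operatorname{tr}W(\zeta)^j|\le m(\eta^*)^j$ for all $j\ge1$. The maximum principle extends this bound to $|\zeta|\le1$. Since $\operatorname{spr}W=\limsup_j|\operatorname{tr}W^j|^{1/j}$, we get $\operatorname{spr}W(\zeta)\le\eta^*$ on the disc. At $\zeta=\sqrt2-1$ we have $W(\zeta)=\zeta(A+B\Delta C)$. ∎

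### 3.2 Local convergence

A model has *separate parameters* if each coordinate of $\theta$ affects the table of only one reference state.

**Theorem 3.3 (Separate parameters).** *Consider a regular equilibrium of a model with separate parameters, whose only ties are the pairs $(x,x)$. If $\eta^*<\sqrt2-1$, then $F$ is a local contraction.*

*Proof.* The matrices $J(\sigma)$ are block diagonal, with one tie per block. It suffices to find a contracting norm on each block, so we may take $k=1$. By Lemma 3.2, $\operatorname{spr}(A+B\Delta C)<1$ for every complex number $|\Delta|\le1$. In particular $\operatorname{spr}A<1$. By (4), $\Delta G(z)\ne1$ for all $|z|=1$ and $|\Delta|\le1$, so $|G(z)|<1$. Lemma 3.1 applies. ∎

The next result allows shared parameters, as in QWINN. Its proof is given in Appendix A.

**Theorem 3.4 (Shared parameters).** *Consider a regular equilibrium with $m\ge2$ parameters and $k\le m$ ties. If*
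$$
\eta^*\le\frac{\log m}{400\,m},
$$
*then $F$ is a local contraction.*

The following theorem, proved in Section 4, shows that the first bound is optimal and that the second is optimal up to a constant factor.

**Theorem 3.5 (Limits of the eigenvalue test).** *In each case below there are an indexable arm and an affine model with an exact regular equilibrium, whose only ties are the $|\mathcal S|\le m$ pairs $(x,x)$, and which has the stated properties.*

*(a) Let $\gamma\in(0,1)$ and $\eta>\sqrt2-1$, and let $\rho$ be sufficiently small. The model has separate parameters and $\eta^*<\eta$, but $F$ is not a local contraction in any norm.*

*(b) Let $\gamma^2>\rho$ and $1<g_0<\gamma/\sqrt\rho$, and let $m$ be sufficiently large. The model has $m$ parameters and*
$$
\eta^*<C_0\frac{\log m}{m},\qquad C_0=C_0(\gamma,\rho,g_0),
$$
*but $\theta^*$ is unstable: some orbits of $F$ starting arbitrarily close to $\theta^*$ leave a fixed neighbourhood, growing at a geometric rate larger than $g_0$. After any sufficiently small perturbation of the arm and of the coefficients of the affine model, there is still a nearby regular equilibrium with this bound on $\eta^*$ and this instability.*

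### 3.3 Observations and practical implications

*Joint spectral radius.* The proofs of Theorems 3.3 and 3.4 use only the form (3). By scaling, the joint spectral radius of any such family is at most $(1+\sqrt2)\eta^*$ if $k=1$, and at most $400(m/\log m)\eta^*$ if $k\le m$ and $m\ge2$. The examples below show that the first constant is optimal, and that the order $m/\log m$ is already attained with $k=2$.

*The discount factor.* For an affine model, the map $F$ acts on tables as the Bellman operator followed by an orthogonal projection in $L^2(\mu)$. By Jensen's inequality and stationarity, its Lipschitz constant is at most $\gamma/\sqrt{\min(\rho,1-\rho)}$; compare [8]. So when $\rho\le1/2$, neither the range of $\gamma$ nor the range of $g_0$ in Theorem 3.5(b) can be enlarged.

*A repair.* In the target of table $x$, one can replace $\max_aQ^x_\tau(x,a)$ by $Q^x_\tau(x,0)$. By (2), this leaves the equilibria unchanged. If the pairs $(x,x)$ are the only ties, the modified map is $C^1$, and $\operatorname{spr}J(0)<1$ suffices for a local contraction. In particular, this change stabilizes the examples of Theorem 3.5(b).

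## 4 Examples

### 4.1 A restart problem

Fix $\ell\ge1$ and $\delta\in(0,1)$, and let $\mathcal S=\{-1,0,\dots,\ell\}$. From a state $s\ge0$, the active action leads to $s-1$. The passive action leads to $s-1$ with probability $\delta$, and otherwise to $-1$. From state $-1$, the active action leads to $\ell$ and the passive action stays at $-1$.

Passive rewards are zero, and $r(s,1)=s$ for $s\ge0$. To specify the last reward, define
$$
U_\lambda(-1)=0,\qquad U_\lambda(s)=\max\{s-\lambda+\gamma U_\lambda(s-1),\ \gamma\delta U_\lambda(s-1)\}\quad(s\ge0),
$$
and set $r(-1,1)=-1-\gamma U_{-1}(\ell)$.

The function $U_\lambda(s)$ is nonnegative, nonincreasing in $\lambda$, and zero for $s\le\lambda$. With continuation value $\lambda/(1-\gamma)+U_\lambda$, the advantage of the active action is
$$
s-\lambda+\gamma(1-\delta)U_\lambda(s-1)\quad\text{at }s\ge0,\qquad -1-\lambda+\gamma\big(U_\lambda(\ell)-U_{-1}(\ell)\big)\quad\text{at }s=-1 .
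$$
For $\lambda\ge-1$ the advantage has the sign of $s-\lambda$, and $\lambda/(1-\gamma)+U_\lambda$ solves the Bellman equation. At $\lambda=-1$, always activating is optimal. For $\lambda<-1$, the value of that policy is unchanged and all its advantages increase by $-1-\lambda$. The arm is therefore indexable, **state $s$ has index $s$**, and the only ties of $Q_*$ are the pairs $(x,x)$.

Put $\kappa=\rho+(1-\rho)\delta$ and $h=\sqrt\kappa/\gamma$. Under exploration the chain is irreducible, and $\pi(s-1)=\kappa\pi(s)$ for $1\le s\le\ell$.

We now use this arm to realize prescribed recurrences. Write $w^+=\max(w,0)$.

**Proposition 4.1.** *Let $x\mapsto x'$ be a permutation of $\{0,1\}$. For $x=0,1$, let $a^x(z)=\sum_{j=1}^da^x_jz^j$ be a real polynomial with*
$$
S_x:=\sum_{j=1}^d(a^x_j)^2h^{2j}<\frac{(1-\rho)\delta^2\kappa(1-\kappa)}{4\rho}. \tag{5}
$$
*Let $\ell\ge d+3$, and let $c>0$ be sufficiently small. There is an affine model with $m=2d+\ell$ parameters, namely $w_x$ for $x\in\mathcal S$ and $v_{x,j}$ for $x\in\{0,1\}$, $1\le j<d$, that has an exact regular equilibrium at $\theta^*=0$. For $\lambda(x)=x+\nu_x$, the target update near $0$ is*
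$$
v_{x,j}\leftarrow v_{x,j-1},\qquad w_x\leftarrow-c\nu_x+\sum_{j=1}^da^x_jv_{x',j-1}\qquad(x=0,1), \tag{6}
$$
*where $v_{x,0}$ stands for $w_x^+$, and*
$$
w_x\leftarrow-c'\big(\nu_x+\gamma\mathbf 1\{x=-1\}\max(w_x,-cw_x)\big)\qquad(x\ne0,1), \tag{7}
$$
*where $c'=c(1-\rho)/(\rho+c^2(1-\rho))$. If $x'=x$, the model has separate parameters.*

*Proof.* Give collections of tables the inner product $\langle Z,Y\rangle=\sum_{x,s,a}\mu(s,a)Z^x(s,a)Y^x(s,a)$, and let $e^x_{s,a}$ be the indicator of one entry. For $x=0,1$, define $\psi_x$ by
$$
\langle\psi_x,Z\rangle=\sum_{j=1}^d\frac{a^x_j}{\delta\gamma^j}\big(Z^{x'}(x'+j,0)-Z^{x'}(\ell,0)\big)-cZ^x(\ell-1,0).
$$
We have $\pi(x)/\pi(x'+j)\le\kappa^{j-1}$ and $\pi(x)/\pi(\ell)\le\kappa^{\ell-1}$. By Cauchy–Schwarz, $(\sum_ja^x_j\gamma^{-j})^2\le S_x\sum_{j=1}^d\kappa^{-j}$. Therefore
$$
\|e^x_{x,1}\|^2\|\psi_x\|^2\le\frac{\rho S_x}{(1-\rho)\delta^2\kappa}\Big(1+\sum_{j=1}^d\kappa^{\ell-j}\Big)+O(c^2)<\frac14,
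$$
by (5), since the bracket is at most $1/(1-\kappa)$. So the equation $\beta_x=\|e^x_{x,1}\|^2+\beta_x^2\|\psi_x\|^2$ has a positive root. The feature $\phi_x=e^x_{x,1}+\beta_x\psi_x$ then has squared norm $\beta_x$.

For $x\ne0,1$, put $\phi_x=e^x_{x,1}-ce^x_{x,0}$. The model is
$$
Q_\theta=Q_*+\sum_{x\in\mathcal S}w_x\phi_x+\sum_{x=0}^1\sum_{j=1}^{d-1}v_{x,j}\gamma^je^x_{x+j,1}.
$$
The features have disjoint supports, so the Hessian is positive definite. Let $Z$ be the conditional mean of the target minus $Q_*$. Up to a constant, $\mathcal E(\theta,\tau)=\|Q_\theta-Q_*-Z\|^2$. The new coefficient of a feature $\phi$ is thus $\langle\phi,Z\rangle/\|\phi\|^2$.

Consider table $x\in\{0,1\}$. The vectors $\psi_0,\psi_1$ touch only passive entries at states above $x$, and near $\theta^*$ these entries never attain the maximum. The error in $V^x$ is therefore $\gamma^jv_{x,j}$ at state $x+j$ for $0\le j<d$, and zero elsewhere. For $1\le j\le d$ this gives
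$$
Z^x(x+j,1)=\gamma^jv_{x,j-1},\qquad Z^x(x+j,0)=\nu_x+\delta\gamma^jv_{x,j-1}.
$$
Also $Z^x(x,1)=0$ and $Z^x(\ell-1,0)=Z^x(\ell,0)=\nu_x$. The new value of $w_x$ is $\langle\psi_x,Z\rangle$, and (6) follows.

In any other table $x$, the error in $V^x$ is $\max(w_x,-cw_x)$ at $x$ and zero elsewhere. The only self-transition of the arm is the passive one at $-1$. This gives (7). ∎

Set $\nu=0$. Breaking the tie $(x,x)$ with weight $\sigma_x$ replaces $w_x^+$ by $\sigma_xw_x$ in (6). The coordinates (7) contribute eigenvalues of size $O(c)$, which we can make as small as we wish. For any other nonzero eigenvalue $1/z$ of $J(\sigma)$, the eigenvector satisfies
$$
w_x=\sigma_{x'}a^x(z)w_{x'}\quad(x=0,1),\qquad(w_0,w_1)\ne0. \tag{8}
$$

### 4.2 Separate parameters

*Proof of Theorem 3.5(a).* Choose $\sqrt2-1<\beta<\min(\eta,1)$, and let
$$
f(z)=\Big(\frac{1-\beta z}{1+\beta z}\Big)^2 .
$$
This function maps the disc $|z|\le1/\eta$ to a compact subset of $\mathbb C\setminus(-\infty,0]$. Since $\sqrt2-1=\tan(\pi/8)$, we also have $\operatorname{Re}f(i)=\cos(4\arctan\beta)<0$. A Taylor polynomial $1-a(z)$ of $f$ of high enough degree has both properties.

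Apply Proposition 4.1 with $x'=x$, $a^0=a^1=a$ and $\delta=\gamma^2/2$. As $\rho\to0$, the left side of (5) stays bounded and the right side tends to infinity. So (5) holds for small $\rho$.

An eigenvalue $1/z$ in (8) requires $1-a(z)=1-1/\sigma_x\le0$ for some $x$, and hence $|z|>1/\eta$. Thus $\eta^*<\eta$ for small $c$.

Suppose that $F$ were a local contraction. The matrices $J(0,\dots,0)$ and $J(1,\dots,1)$ are derivatives of $F$ at points arbitrarily close to $0$. Both would have operator norm below one, and their alternating products would tend to zero.

Under this alternation, (6) becomes $w(t)=\sum_ja_j\sigma(t-j)w(t-j)$, where $\sigma(t)$ is $1$ for even $t$ and $0$ for odd $t$. By the intermediate value theorem, $\operatorname{Re}a(iq)=1$ for some $q\in(0,1)$. That is, $\sum_{j\text{ even}}a_j(iq)^j=1$. Set $w(t)=(iq)^{-t}$ at even times, and let the recurrence define the odd times. This is a real unbounded solution, a contradiction. ∎

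### 4.3 Shared parameters

We connect two ties in a loop through filters close to multiples of $e^{Kz}$ and $e^{-Kz}$. The first amplifies slow oscillations and the second amplifies fast ones. A fixed tie-breaking rule preserves frequencies, so the two gains cancel. The maximum converts one frequency into the other, so the two gains multiply.

*Proof of Theorem 3.5(b).* Choose $\delta$ so small that $g_0<1/h$, and choose $g\in(g_0,1/h)$. Fix an odd integer $T\ge5$ with
$$
\chi:=g^{-1}\cos(2\pi/T)>h .
$$
Implied constants below depend on these choices but not on $m$.

**Step 1: two periodic signals.** Expand $T$-periodic sequences as $u_t=\sum_{\zeta^T=1}\hat u(\zeta)\zeta^{-t}$. For a polynomial $a$, put $(a[g]u)_t=\sum_ja_jg^{-j}u_{t-j}$. This operation multiplies $\hat u(\zeta)$ by $a(\zeta/g)$. Define
$$
u_t=\frac{\cos(2\pi t/T)-\cos(\pi/T)}{1-\cos(\pi/T)},\qquad y_t=(-1)^t\cos(\pi t/T).
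$$
Both sequences have period $T$, and $y$ has no zero entry. The Fourier coefficients of $u$ are supported on $\{1,e^{\pm2\pi i/T}\}$, and those of $y$ on the disjoint set $\{-e^{\pm\pi i/T}\}$.

The sequence $u$ equals $1$ at multiples of $T$ and is negative elsewhere. So every Fourier coefficient of $u^+$ equals $1/T$.

The coefficients of $y^+=(y+|y|)/2$ are nonzero on the support of $\hat u$. At $\zeta=1$ this is clear. At $e^{\pm2\pi i/T}$ the coefficient is
$$
\frac1{2T}\sum_{|t|<T/2}\cos(\pi t/T)\cos(2\pi t/T).
$$
This is positive by Chebyshev's sum inequality, because both factors decrease strictly in $|t|$ and the second sums to zero.

**Step 2: the filters.** Put $d=\lfloor m/3\rfloor-1$, $\ell=m-2d$, $n=d-T$ and $K=(T/\chi)\log n$. Let $E(z)=\sum_{j\le n}z^j/j!$. For $|z|\le n/5$,
$$
|E(z)e^{-z}-1|\le e^{n/5}\frac{(n/5)^n}{n!}\le\Big(\frac{e^{6/5}}5\Big)^n .
$$
Thus, for large $n$, $\tfrac12\le|E(z)e^{-z}|\le2$ on this disc.

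Define
$$
a^0(z)=E(Kz)q_0(z),\qquad a^1(z)=E(-Kz)q_1(z),
$$
where $q_0,q_1$ are the unique polynomials in the span of $z,\dots,z^T$ such that, for $\zeta^T=1$,
$$
q_0(\zeta/g)=\frac{\hat u(\zeta)}{\widehat{y^+}(\zeta)\,E(K\zeta/g)},\qquad q_1(\zeta/g)=\frac{T\hat y(\zeta)}{E(-K\zeta/g)} .
$$
A fraction with zero numerator is read as zero. By conjugate symmetry the polynomials are real, and by construction
$$
a^0[g]\,y^+=u,\qquad a^1[g]\,u^+=y. \tag{9}
$$
We have $\operatorname{Re}(\zeta/g)\ge\chi$ on the support of $\hat u$, and $\operatorname{Re}(-\zeta/g)\ge\chi$ on the support of $\hat y$. The interpolation nodes are fixed, so all coefficients of $q_0,q_1$ are $O(e^{-K\chi})=O(n^{-T})$.

On $|z|=h$ it follows that $|a^x(z)|=O(e^{K(h-\chi)})\to0$. By Parseval's identity, (5) holds for large $m$. We apply Proposition 4.1 with $x'=1-x$.

**Step 3: the eigenvalues.** For $|z|\le n/(5K)$ and large $m$,
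$$
|a^0(z)a^1(z)|\le4|q_0(z)q_1(z)|=O\big(n^{-2T}(n/K)^{2T}\big)<1 .
$$
A solution of (8) requires $\sigma_0\sigma_1a^0(z)a^1(z)=1$. For small $c$ we conclude that $\eta^*<5K/n=O((\log m)/m)$.

**Step 4: instability.** By (9), the sequences
$$
w_0(t)=g^tu_t,\qquad w_1(t)=g^ty_t,\qquad v_{x,j}(t)=w_x(t-j)^+,
$$
with all other coordinates zero, solve (6) and (7) for $\nu=0$ and all $t\in\mathbb Z$. This orbit tends to $0$ as $t\to-\infty$ and grows at rate $g$. The map $F$ agrees with (6) and (7) on a fixed neighbourhood of $0$, so the equilibrium is unstable.

**Step 5: persistence of the equilibrium.** Resolve every tie $(x,x)$ by the passive action, and every other maximum by the action that is optimal in $Q_*$. Then (2) is a square affine system in $(\theta,\nu)$. Its tie equations force $w=0$, after which (6) and (7) force $v=0$ and $\nu=0$. The system is therefore nonsingular.

After a small perturbation of the arm and the affine model, the system has a nearby solution. At that solution the pairs $(x,x)$ are tied and the other maximizing actions are unchanged. It is thus a regular equilibrium. The strict bound on $\eta^*$ persists by continuity.

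**Step 6: persistence of the instability.** Centre the coordinates at this equilibrium. Near $0$, the map $F$ agrees with a positively homogeneous map
$$
\theta\mapsto F_\circ(\theta)+\omega(\theta)^+b .
$$
Here $\omega(\theta)=Q^0_\theta(0,1)-Q^0_\theta(0,0)$ is linear and $b$ is a vector. The map $F_\circ$ resolves the tie $(0,0)$ passively and keeps the maxima at the other ties.

Differences of $F_\circ$ are given by the matrices $J(\sigma)$ with $\sigma_0=0$. Before the perturbation, these are all triangular in the coordinate order $v_{0,\cdot},w_1,v_{1,\cdot},w_0$, followed by the remaining $w_x$. Their diagonal entries are $O(c)$. So $F_\circ$ is a contraction in a weighted maximum norm, and it remains one after a small perturbation.

For $\tilde g$ near $g$, the equation
$$
\xi_{t+1}=\tilde g^{-1}\big(F_\circ(\xi_t)+u_t^+b\big)
$$
therefore has a unique $T$-periodic solution, which is continuous in $\tilde g$ and in the perturbation. Put $P_t(\tilde g)=\omega(\xi_t)$. If $P_0(\tilde g)=1$ and $P_t(\tilde g)<0$ for $0<t<T$, then $\omega(\xi_t)^+=u_t^+$. In that case $\tilde g^t\xi_t$ is a growing orbit of the homogeneous map.

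Before the perturbation, $P(\tilde g)=a^0[\tilde g]\big(a^1[\tilde g]u^+\big)^+$, so $P(g)=u$. Since $y$ has no zero entry, $P_0$ agrees near $g$ with a polynomial in $1/\tilde g$ without constant term. As $P_0(g)=1$, this polynomial is not constant.

Choose a short closed interval near $g$, above $g_0$, on which $P_t<0$ for $0<t<T$ and at whose endpoints $P_0$ takes different values. Multiply $a^0$ by a constant close to $1$ so that these two values lie strictly on opposite sides of $1$. This preserves the strict inequalities in Steps 2 and 3, and we take the resulting model as our example. For it and for every small perturbation of it, the intermediate value theorem gives the required $\tilde g$. ∎

## 5 Conclusions

The ties that define the Whittle index limit what eigenvalues can certify about a regular equilibrium of QWINN. With separate parameters and one tie per reference state, the unit disc must be replaced by the disc of radius $\sqrt2-1$ to guarantee contraction. With $m$ shared parameters and at most $m$ ties, the radius must shrink at the rate $(\log m)/m$. The conditional convergence theorem of [11] is unaffected, and we do not claim that the networks trained there are unstable.

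Three questions remain. With separate parameters, we have shown that $\sqrt2-1$ is optimal for contraction, but the best constant for stability alone may be larger. We have not treated models with more ties than parameters. We also make no claim about the almost sure behaviour of the sampled two-time-scale algorithm.

## Appendix A: Proof of Theorem 3.4

We use Ball's complex plank theorem [2] in the following form. For any $k$ vectors $v_i$ in a complex Hilbert space, there is a unit vector $y$ with $|\langle v_i,y\rangle|\ge\|v_i\|/\sqrt k$ for all $i$.

The next lemma compares the structured singular value with its scaling bound, using the usual separation argument [10]. By a result of Treil [14], the factor $\sqrt k$ cannot be replaced by a constant.

**Lemma A.1.** *Let $Y$ be a complex $k\times k$ matrix such that $I-\Delta Y$ is invertible for all complex diagonal $\Delta$ with $\|\Delta\|\le1$. Then $\|DYD^{-1}\|<\sqrt k$ for some positive diagonal matrix $D$.*

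*Proof.* Suppose that some $X\succeq0$ of trace one satisfies $(YXY^*)_{ii}\ge kX_{ii}$ for all $i$. Write $X=UU^*$, and let $u_i$ and $v_i$ be the rows of $U$ and $YU$. Ball's theorem gives a unit vector $y$ with
$$
|v_iy|\ge\|v_i\|/\sqrt k\ge\|u_i\|\ge|u_iy|\qquad\text{for all }i.
$$
Some $u_i$ is nonzero, so $YUy\ne0$ and hence $Uy\ne0$. The inequalities give $Uy=\Delta YUy$ for a diagonal $\Delta$ with $\|\Delta\|\le1$, a contradiction.

As $X$ ranges over the positive semidefinite matrices of trace one, the diagonals of $YXY^*-kX$ thus form a compact convex set that misses the nonnegative orthant. Strict separation gives a nonnegative diagonal $P$ with $Y^*PY\prec kP$. This forces $P\succ0$, and we take $D=P^{1/2}$. ∎

*Proof of Theorem 3.4.* Put $R=80m/\log m$, so that $R\ge2$ and $\eta^*\le1/(5R)$. By Lemma 3.2,
$$
\operatorname{spr}(A+B\Delta C)<\frac1{2R}
$$
for all complex diagonal $\Delta$ with $\|\Delta\|\le1$. In particular $\operatorname{spr}A<1/(2R)$. By (4), Lemma A.1 applies to $G(z)$ whenever $|z|=R$. We will show that, after a constant diagonal rescaling, $\|G(z)\|<1$ on the unit circle. All means below are taken over the circle $|z|=R$.

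**Step 1: analytic scalings.** By Lemma A.1 and compactness, there are real step functions $t_1,\dots,t_k$ on $|z|=R$ such that the matrix $(e^{t_i-t_j}G_{ij})$ has norm below $\sqrt k$ there. For a positive diagonal $D$, replacing $(B,C)$ by $(BD^{-1},DC)$ leaves (3) unchanged and replaces $G$ by $DGD^{-1}$. We may therefore assume that each $t_i$ has mean zero.

Let $\varphi_i$ be the analytic function on $|z|<R$ whose real part is the Poisson integral of $t_i$, with $\varphi_i(0)=0$. Put $H_{ij}=e^{\varphi_i-\varphi_j}G_{ij}$. The matrix function $H$ is bounded and analytic, and $H(0)=0$. Its norm has a boundary limit below $\sqrt k$ except at finitely many points. The maximum principle and Schwarz's lemma give
$$
\|H(z)\|\le\sqrt k/R\qquad(|z|=1). \tag{10}
$$

**Step 2: individual entries.** Let $M_{ij}$ be the geometric mean of $|G_{ij}|$, with $M_{ij}=0$ if $G_{ij}\equiv0$. We claim that
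$$
|G_{ij}(z)|\le\frac{|z|}R\,e^{2m|z|/R}M_{ij}\qquad(|z|\le R). \tag{11}
$$
Indeed, $G_{ij}(z)=zq(z)/\det(I-zA)$ for a polynomial $q$ of degree less than $m$, and geometric means are multiplicative. The factor $z$ has geometric mean $R$. A factor $z-\zeta$ of $q$ has geometric mean $\max(R,|\zeta|)$ by Jensen's formula, and $|z-\zeta|\le(1+|z|/R)\max(R,|\zeta|)$. A factor $1-\alpha z$ of the denominator has $|\alpha|<1/(2R)$. Its geometric mean is $1$, and $|1-\alpha z|^{-1}\le1+|z|/R$. Multiplying these bounds gives (11).

**Step 3: large entries join similar scalings.** Suppose that $M_{ij}\ge1/k$. On $|z|=R$, put $f=\log(|G_{ij}|/M_{ij})$. This function has mean zero, and $f\le2m$ by (11). From $e^{t_i-t_j}|G_{ij}|\le\sqrt k$ and $k\le m$ we get
$$
t_i-t_j\le\tfrac32\log k-f\le2m-f .
$$
The right side is nonnegative and has mean $2m$, so $(t_i-t_j)^+$ has mean at most $2m$. Since $t_i-t_j$ has mean zero, $|t_i-t_j|$ has mean at most $4m$.

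At a point with $|z|=1$, the Poisson kernel differs from $1$ by at most $2/(R-1)\le4/R$. Therefore
$$
M_{ij}\ge1/k\quad\Longrightarrow\quad|\operatorname{Re}\varphi_i(z)-\operatorname{Re}\varphi_j(z)|\le L:=\frac{16m}R\qquad(|z|=1). \tag{12}
$$

**Step 4: removing the scalings.** Fix $z$ with $|z|=1$, and group the indices into the sets
$$
I_b=\{i:\ bL\le\operatorname{Re}\varphi_i(z)<(b+1)L\},\qquad b\in\mathbb Z .
$$
If $|b-b'|\le1$, the block of $G(z)$ on $I_b\times I_{b'}$ has norm at most $e^{2L}\|H(z)\|$. These blocks form three block diagonals. By (10), together they have norm at most $3e^{2L}\sqrt k/R$.

Every remaining entry has $M_{ij}<1/k$ by (12), and so has modulus at most $e^{2m/R}/(kR)$ by (11). Together these entries have norm at most $e^{2m/R}/R$. Hence
$$
\|G(z)\|\le\frac{4\sqrt k\,e^{32m/R}}R\le\frac{\log m}{20\,m^{1/10}}\le\frac1{2e}<1 .
$$
Lemma 3.1 completes the proof. ∎
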